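# Self-Prediction Is as Powerful as Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents such as AlphaZero train a predictor on the results of their own shallow search. Self-AIXI was proposed to show that this can replace planning altogether. Its known guarantees are asymptotic, require a self-referential hypothesis class, and depend on an unproved off-policy condition or on forced exploration. We prove that the replacement is possible with polynomial overhead, and we determine its limit.

Our agent has the two resources of Self-AIXI: policy evaluation and a Bayesian predictor trained on its own outputs. It evaluates only uniformly random play with at most one biased step. For every environment model, including AIXI's mixture, its value at time $t$ is within $\varepsilon2^{-t}$ of optimal, on every history. With high probability its work per step is polynomial in $t$, the horizon, $\log(1/\varepsilon)$ and the predictor's loss bound. Either resource alone requires exponential work.

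For explicitly described problems, evaluation is unnecessary. The problems solvable in polynomial time by teaching a universal predictor are exactly those in EXP, the class for which planning in succinct Markov decision processes is complete. Earlier bootstrapping arguments stop at PSPACE.

## 1 Introduction

An agent can find a good action by searching through possible futures, or by consulting a predictor that has learned where the search would lead. Self-play systems [3] make the second option attractive because the agent produces its own training data. How much search can be removed in this way?

Catt et al. [1] posed this question for AIXI [2], the Bayes-optimal agent for a universal mixture of environments. Their agent, Self-AIXI, predicts its own actions and acts greedily on the values of the predicted policy. They state convergence to AIXI under two assumptions: the policy class contains the agent itself, and the agent is "sensible off-policy". Reflective oracles supply the first [5, 6]. Kim and Lee [4] avoid the second by adding random exploration. They obtain asymptotic $\varepsilon$-optimality, through estimates that are exponential in the horizon.

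These results do not establish that planning can be *efficiently* transferred to a predictor. Such a transfer must avoid the $2^{\Theta(H)}$ branches of a depth-$H$ tree. It must also avoid trying the $2^K$ hypotheses of description length $K$, which would be another exhaustive search. There is no teacher, so the agent must obtain correct labels from a predictor that is still wrong.

We give a transfer with these properties. Our results are:

- An agent, Audit-AIXI, that matches AIXI on every history with polynomial work per step. It needs no exploration, off-policy condition or self-referential class. With high probability it produces at most $3K$ labels in its lifetime.
- Exponential lower bounds when either prediction or precise evaluation is removed.
- An exact characterization: polynomial-time self-prediction decides precisely the languages in EXP. The upper bound holds even for incomputable predictors.

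As in [1], prediction and evaluation are idealized operations. We charge for writing each call and reading its answer, and for all other computation.

## 2 Background

### 2.1 General Reinforcement Learning

Fix finite sets $\mathcal A$ of actions and $\mathcal E$ of percepts, whose sizes we treat as constants. A percept $e$ carries a reward $r(e)\in[0,1]$. For each history $h\in(\mathcal A\times\mathcal E)^*$, a policy specifies probabilities $\pi(a|h)$ and an environment specifies probabilities $\xi(e|ha)$. For a rational discount $\gamma\in(0,1)$, values lie in $[0,1]$ and satisfy

$$V^\pi_\xi(h)=\sum_a\pi(a|h)Q^\pi_\xi(h,a),\qquad Q^\pi_\xi(h,a)=\sum_e\xi(e|ha)\big[(1-\gamma)r(e)+\gamma V^\pi_\xi(hae)\big].$$

Stars denote optimal values, $h_{<t}$ is the history before step $t$, and $\mathsf u$ is the uniformly random policy.

AIXI is the optimal policy when $\xi$ is a Bayesian mixture over a countable class $\mathcal M$, with posterior $w(\nu|h)$. The Legg–Hutter intelligence of $\pi$ is then $\Upsilon(\pi|h)=\sum_\nu w(\nu|h)V^\pi_\nu(h)=V^\pi_\xi(h)$. We do not assume that $\xi$ is computable.

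### 2.2 Universal Prediction

**Definition 1** (Predictor). *A* question *is a binary string. A* record *is a list $S=(q_1,b_1)\dots(q_m,b_m)$ of questions with binary labels. A* predictor *assigns a distribution $\zeta(\cdot|S,q)$ on $\{0,1\}$ to every record and question. Put $\zeta(S)=\prod_i\zeta(b_i|S_{<i},q_i)$.*

*A* target *is a map $f$ from questions to bits. The predictor* learns $f$ with $K\ge1$ bits *if $\zeta(S)\ge2^{-K}$ for every record labelled by $f$.*

This is the mixture policy of [1], with questions as percepts and labels as actions. A Bayesian mixture giving $f$ prior weight at least $2^{-K}$ learns it with $K$ bits.

An algorithm may write any pair $(S,q)$ and read binary digits of $\zeta(1|S,q)$. The predictor's *guess* is $1$ if this probability is at least $1/2$, and $0$ otherwise. A *correction* is a pair $(q,f(q))$ on which the guess is wrong.

**Lemma 2** (Halving [7]). *If $\zeta$ learns $f$ with $K$ bits, at most $K$ successive corrections can be appended to the empty record.*

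*Proof.* Each correction multiplies $\zeta(S)$ by at most $1/2$. □

## 3 Self-prediction with Audits

An error at one node of a search tree can change the optimal action while being almost impossible to find by sampling. We therefore have the agent predict an encoding of its values in which a small fraction of errors can be repaired.

**Definition 3** (Evaluator). *Given a history $h$, a description of a policy $\pi$ and an integer $b$ in unary, an* evaluator *returns an $O(b)$-digit number within $2^{-b}$ of $V^\pi_\xi(h)$.*

Fix $h$ and a depth $H$, and let $X_j=(\mathcal A\times\mathcal E)^j$. For $x\in X_j$, let $\xi(x)$ be the probability of its percepts given $h$ and its actions. Let $z=(z_1,\dots,z_{2H})$, with blocks $z_i\in[0,1]^{\mathcal A}$ for odd $i$ and $z_i\in[0,1]^{\mathcal E}$ for even $i$. Write $\phi_z(x)=\prod_{i\le2j}z_i(x_i)$.

**Definition 4** (Extension and probe). *The* extension *of a table $F:X_j\to\mathbb R$ is the polynomial $\widetilde F(z)=\sum_x\phi_z(x)F(x)$. The* probe *$\pi_{j,a,z}$ plays uniformly, except at histories $hx$ with $x\in X_j$. There it plays $a$ with probability $\phi_z(x)$ and otherwise plays uniformly.*

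When the blocks of $z$ are the indicator vectors of the symbols of $x$, we have $\widetilde F(z)=F(x)$.

**Lemma 5** (Probes evaluate extensions). *Let $D_{j,a}(x)=\gamma^j\xi(x)\big[Q^{\mathsf u}_\xi(hx,a)-V^{\mathsf u}_\xi(hx)\big]$. Then*

$$\widetilde D_{j,a}(z)=|\mathcal A|^j\big[V_\xi^{\pi_{j,a,z}}(h)-V^{\mathsf u}_\xi(h)\big].$$

*Proof.* Both policies reach $hx$ with probability $|\mathcal A|^{-j}\xi(x)$. Their values there differ by $\phi_z(x)[Q^{\mathsf u}_\xi(hx,a)-V^{\mathsf u}_\xi(hx)]$. Discount and sum over $x$. □

**Definition 6** (Ladder). *A* ladder of size $s$ *consists of real polynomials $P_1,\dots,P_N$, called* rungs, *and a* backup *procedure. The number of rungs, the number of variables and the total degrees are at most $s$. Each rung is bounded in absolute value by $2^s$ on the unit cube.*

*Given $k$, a dyadic point $z$ of the cube and $\theta=2^{-b}\le1$, the backup requests at most $s$ values of earlier rungs at dyadic points of the cube. From any answers accurate to $\theta$, it computes $P_k(z)$ to within $2^s\theta$. It runs in polynomial time and may call the evaluator.*

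**Lemma 7** (Planning is a ladder). *For every $h$, $H$ and $\beta=2^{-b}\le1$ there is a ladder of size $O(H^2(H+b))$ with constant rungs $C_a$, $a\in\mathcal A$, such that*

$$-\gamma^H-\beta\ \le\ C_a+V^{\mathsf u}_\xi(h)-Q^*_\xi(h,a)\ \le\ \beta .$$

*One backup algorithm serves all these ladders. It evaluates only $\mathsf u$ and probes.*

**Definition 8** (Admissible target). *The question $(h,H,\beta,k,z,v,\theta)$ refers to rung $k$ of the ladder in Lemma 7. A target is* admissible *if it answers $1$ whenever $P_k(z)>v+\theta$, and $0$ whenever $P_k(z)<v-\theta$.*

An *audit* compares the predicted value of each rung, at random points, with a backup from predictions for earlier rungs.

**Lemma 9** (Audit). *There is a randomized procedure with the following guarantee, for any predictor and any record $S$. Except with probability $\delta$, it returns either a pair that is a correction for every admissible target, or estimates of all $C_a$ accurate to $\beta$. Its time is polynomial in $|h|$, $H$, $\log(1/\beta)$, $\log(1/\delta)$ and the length of $S$.*

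Lemmas 7 and 9 are proved in the appendix.

**Definition 10** (Audit-AIXI). *Let $\varepsilon<1$ be a power of two. The agent $\pi_A$ keeps a record, initially empty. At time $t$ it sets*

$$\beta_t=\varepsilon2^{-t}/16,\qquad H_t=\lceil\log_2(1/\beta_t)/(1-\gamma)\rceil .$$

*It repeats audits of $(h_{<t},H_t,\beta_t)$, using $\delta=\beta_t2^{-i}$ in the $i$-th, and appends every returned pair to its record. Whenever the lifetime number of appended pairs reaches a power of two, it empties the record. When an audit returns estimates, it plays an action with the largest estimate.*

**Remark 11** (All labels are self-generated). Each label comes from a single backup, applied to the agent's own predictions or to probe values. Emptying the record serves only to recover from a failed audit.

### 3.1 Choice of class and prior

We assume that $\zeta$ learns some admissible target with $K$ bits. The agent need not know $K$. The target depends on $\xi$ but not on $\zeta$ or the agent's behavior, so the assumption involves no fixed point.

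One program with access to the evaluator computes an admissible target by brute force. A Solomonoff-style mixture over programs with this access therefore satisfies the assumption, with $K$ independent of $\xi$, $\gamma$ and $\varepsilon$. If the environment and rewards are computable, ordinary programs suffice.

The proofs use the assumption only through Lemma 2. They also cover any predictor whose log loss is at most $Cm^{1-\alpha}$ bits, with $\alpha>0$, on correctly labelled records of $m$ entries. Such a predictor admits at most $C^{1/\alpha}$ successive corrections.

## 4 Theoretical Results

There are three main results:

- Theorem 12: evaluation and self-prediction reproduce AIXI with polynomial overhead.
- Theorem 14: neither does so alone.
- Theorem 16: on explicitly described problems, self-prediction has exactly the power of EXP.

### 4.1 AIXI-like behavior on every history

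Values of $\pi_A$ at a history are taken with whatever memory it holds there.

**Theorem 12** (Main Theorem). *Let $\xi$ be any environment, and let $\zeta$ learn an admissible target with $K$ bits.*

1. *For every history and memory state, the agent almost surely selects an action, and*
$$V^*_\xi(h_{<t})-V^{\pi_A}_\xi(h_{<t})\le\varepsilon2^{-t}.$$
2. *However the percepts are generated, with probability at least $1-\varepsilon$ the agent appends at most $3K$ labels in its lifetime, and every step $t$ takes time polynomial in $t$, $1/(1-\gamma)$, $\log(1/\varepsilon)$ and $K$.*

*Proof.* The audit failure probabilities are summable, so almost surely only finitely many audits fail. Suppose infinitely many pairs were appended. The gaps between erasures double, so after the last failure an empty record would receive more than $K$ corrections. This contradicts Lemma 2. Hence each step terminates almost surely.

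Whatever the memory, some audit at time $t$ fails with probability at most $\beta_t$. If none fails, Lemmas 7 and 9 give

$$V^*_\xi(h_{<t})-Q^*_\xi(h_{<t},a_t)\le4\beta_t+\gamma^{H_t}\le5\beta_t .$$

The conditional expectation of this gap is therefore at most $6\beta_t$. Telescoping the Bellman equation yields

$$V^*_\xi(h_{<t})-V^{\pi_A}_\xi(h_{<t})=\mathbb E_\xi^{\pi_A}\sum_{k\ge t}\gamma^{k-t}\big[V^*_\xi(h_{<k})-Q^*_\xi(h_{<k},a_k)\big]\le12\beta_t\le\varepsilon2^{-t}.$$

For the second claim, no audit ever fails with probability at least $1-\sum_t\beta_t\ge1-\varepsilon$. Let $2^i\le2K$ be the least power of two exceeding $K$. If the count reaches $2^i$, the record is emptied, and by Lemma 2 at most $K$ further corrections follow. Thus there are at most $3K$ labels, and at most $3K+1$ audits per step. Each stored question has polynomial length, so Lemma 9 gives the time bound. □

In particular, $\Upsilon(\pi_A|h_{<t})\ge\max_\pi\Upsilon(\pi|h_{<t})-\varepsilon2^{-t}$ from the first step onward.

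### 4.2 Self-optimization

Theorem 12 also covers histories generated by other policies. Hutter's argument [8] therefore applies without the extra self-model assumption of [1, Theorem 22].

**Corollary 13.** *Let $\xi$ be a mixture over $\mathcal M$ with positive weights. Suppose there are policies $\pi$ and $\bar\pi_t$ such that, for every $\nu\in\mathcal M$,*

$$\Delta^\nu_t:=V^*_\nu(h_{<t})-V^{\bar\pi_t}_\nu(h_{<t})\to0\quad\nu^\pi\text{-almost surely}.$$

*Then $V^*_\mu(h_{<t})-V^{\pi_A}_\mu(h_{<t})\to0$ $\mu^\pi$-almost surely, for every $\mu\in\mathcal M$.*

*Proof.* Linearity of values and $V^{\pi_A}_\xi\ge V^{\bar\pi_t}_\xi-\varepsilon2^{-t}$ give

$$w(\mu|h_{<t})\big[V^*_\mu-V^{\pi_A}_\mu\big](h_{<t})\le\sum_\nu w(\nu|h_{<t})\Delta^\nu_t+\varepsilon2^{-t}.$$

Draw $\nu$ from the prior and the history from $\nu^\pi$. The sum is then the conditional expectation of $\Delta_t^\nu$ given $h_{<t}$. By dominated convergence for conditional expectations it tends to zero $\xi^\pi$-almost surely, hence $\mu^\pi$-almost surely. Finally, $1/w(\mu|h_{<t})$ is a nonnegative supermartingale under $\mu^\pi$, so it is almost surely bounded. □

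### 4.3 Both resources are necessary

Take binary actions and rewards, and let $\gamma=1-1/(2k)$. For $p:\{0,1\}^k\to[0,1]$, define $\nu_p$ as follows. The first $k-1$ rewards are zero. Reward $k$ is one with probability $p(a_{1:k})$, and all later rewards repeat it.

**Theorem 14.** *Consider algorithms that must find a $1/10$-optimal first action in an unknown $\nu_p$ with probability at least $2/3$. They may query transition probabilities and evaluate arbitrary policies, and must work with every valid evaluator.*

1. *Without a predictor, they must read $\Omega(2^k)$ digits in the worst case.*
2. *Assign any target to each environment. Suppose the predictor is only promised to learn the assigned target with $k$ bits, and evaluations have accuracy no finer than $\tau\le1$. Then $\tau2^k/6$ queries and evaluations are necessary in the worst case.*

*Proof.* Every quantity that can be requested is either independent of $p$ or determined by a sum $\sum_xc_xp(x)$, with known $c_x\ge0$ and $\sum_xc_x\le1$. Also $\gamma^{k-1}\ge1/2$.

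(1) Give two parties sets $X,Y\subseteq\{0,1\}^{k-1}$. Put $p(0x)=3/4$ and $p(1x)=(1_X(x)+1_Y(x))/2$. Action $1$ is better by at least $1/8$ if the sets intersect, and worse by at least $1/8$ otherwise. The parties can answer a $b$-digit request by exchanging their contributions rounded to $O(b)$ digits. Public-coin set disjointness on $2^{k-1}$ elements requires $\Omega(2^k)$ bits of communication [9].

(2) Let $p=1_{\{x\}}$ for uniformly random $x$. Take the uniform mixture of the $2^k$ assigned targets. It satisfies the promise and does not depend on $x$. Let the evaluator answer as for $p\equiv0$ whenever that answer is valid.

Fix the algorithm's coins and consider its run on $p\equiv0$. Each request would be answered differently for at most $1/\tau$ strings $x$. Success requires outputting $x_1$, so with $m$ requests its probability is at most $1/2+m/(\tau2^k)$. □

Part 2 with $\tau=1$ covers every combination of simulator-based tree search and distillation that relies only on the loss bound.

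### 4.4 The exact power of self-prediction

We now remove the evaluator and give the algorithm an explicit input.

**Definition 15** (Self-teachable languages). *Fix a reference predictor $M$. A language $L$ is in $\mathrm{SELF}(M)$ if some randomized algorithm has the following property. For every input $x$, integer $K\ge1$ and predictor $\zeta$ satisfying $\zeta(S)\ge2^{-K}M(S)$ for all $S$, the algorithm, given $(x,K)$ and access to $\zeta$, outputs $L(x)$ within $\mathrm{poly}(|x|+K)$ steps with probability at least $2/3$.*

For a Solomonoff mixture $M$, the parameter $K$ plays the role of the cost of changing the universal machine.

**Theorem 16** (Self-prediction equals EXP). *For every $M$, $\mathrm{SELF}(M)\subseteq\mathrm{EXP}$. If $M$ learns each exponential-time computable target with finitely many bits, as a Solomonoff mixture does, then*

$$\mathrm{SELF}(M)=\mathrm{EXP}.$$

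The proof is in Appendices A.3 and A.4. For the lower bound, the computation has exponentially many stages, too many to teach in order. The algorithm instead uses bisection to find a stage that the predictor verifiably knows, followed by one on which it fails. The first supplies a correction for the second. After $K+O(1)$ corrections at most, the predictor must know the last stage. For the upper bound, we replace the predictor by one trained only on simulations of the algorithm itself.

**Corollary 17.** *Consider Markov decision processes specified by transition and reward circuits, with the discount written in binary. For any $M$ as in the second part of Theorem 16, self-prediction finds an exactly optimal action with high probability, without an evaluator, in time polynomial in the description length and $K$.*

*Proof.* Linear programming on the explicit process finds the first optimal action in exponential time. Apply Theorem 16 to each of its bits, amplifying by repetition. □

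Here the horizon may be exponential in the input length. Succinct probabilistic planning is EXP-complete [10], as is generalized chess [11]. So self-prediction solves these problems, and everything it solves reduces to them.

## 5 Related work

### 5.1 Universal Artificial Intelligence

Table 1 compares the closest agents. AIQI [4] predicts returns instead of actions. It also uses exploration and a grain-of-truth assumption, but it needs no environment model, whereas our agent does.

| Agent | Tree search | Class contains the agent | Forced exploration | Value guarantee |
|---|---|---|---|---|
| AIXI [2] | Yes | No | No | Optimal |
| Self-AIXI [1] | No | Yes | No | Asymptotic, conditional |
| Exploring Self-AIXI [4] | No | Yes | Yes | Asymptotically within $\varepsilon$ |
| Audit-AIXI | No | No | No | Within $\varepsilon2^{-t}$ on every history |

Table 1: Requirements and guarantees of universal agents.

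### 5.2 Bootstrapping and proof systems

The closest technique is the bootstrapping of Impagliazzo and Wigderson [12] and Trevisan and Vadhan [13], applied to learning algorithms in [14, 15]. It combines downward and random self-reducibility, and our audits follow that pattern. In our terms it gives $\mathrm{PSPACE}\subseteq\mathrm{SELF}(M)$. It stops there because downward self-reducible problems lie in PSPACE. The analysis of debate as a self-play method [16] also concerns PSPACE.

That technique starts from a program or an exact algebraic oracle [17]. Theorem 12 starts from approximate policy values in an arbitrary real-valued environment. Its proof borrows Shen's linearization [18], the Newton–Schulz sign iteration, and extrapolation from nearly random real points as in [19].

Our stage test adapts the proof of $\mathrm{MIP}=\mathrm{NEXP}$ [20]. Proofs that are updated along a computation appear in [21]. The lower bounds in Theorem 14 adapt standard arguments from streaming [22] and sampled planning [23].

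### 5.3 Untrusted and universal oracles

Hirahara's selectors [24] identify an honest oracle in a list, also using bisection and low-degree encodings. Their cost is polynomial in the length of the list, which is $2^K$ for $K$-bit hypotheses. Work on reductions to Kolmogorov-random strings [25, 26] treats the universal machine as a constant. Definition 15 instead requires polynomial dependence on $K$.

## 6 Discussion, Future Work and Limitations

**Where the work goes.** The predictor must be able to learn a hard function. Our results show that a log-loss guarantee is enough to extract that ability without demonstrations. They do not provide an efficient predictor.

**Safety implications.** Lemma 9 holds for every predictor. A faulty or adversarial one can delay a decision indefinitely. It cannot make a poor action pass an audit, except with the stated probability. This relies on its answers being a fixed function of the record and question.

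**Limitations.** Audit-AIXI predicts encoded values, so we prove nothing about the convergence of Self-AIXI's own action rule. The polynomials are large. The required evaluation precision is beyond Monte Carlo estimation, and Theorem 14 shows that high precision is unavoidable for black-box environments. For incomputable $\xi$, our universal class has oracle access to the evaluator.

**Future work.** It is open which natural environment classes allow a polynomial transfer from ordinary rollouts, or from predictions about real histories alone.

## 7 Conclusion

Policy evaluation and prediction of self-generated labels suffice to reproduce AIXI with polynomial overhead, and neither suffices alone. On explicitly described problems, self-prediction solves exactly the problems that reduce to planning in succinct Markov decision processes.

## A Proofs

### A.1 Planning is a ladder (Lemma 7)

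**A recursion without division.** Set $F_H=0$. For $j<H$ and $x\in X_j$, set

$$U_{j,a}(x)=D_{j,a}(x)+\sum_eF_{j+1}(xae),\qquad F_j(x)=\max_aU_{j,a}(x).\tag{1}$$

Let $Q_m(h',a)$ be the best value obtainable at $h'$ by playing $a$, choosing $m-1$ further actions, and then following $\mathsf u$. Subtracting the Bellman equation for $\mathsf u$ and using backward induction gives

$$U_{j,a}(x)=\gamma^j\xi(x)\big[Q_{H-j}(hx,a)-V^{\mathsf u}_\xi(hx)\big].$$

All these tables lie in $[-1,1]$, and $0\le Q^*_\xi-Q_H\le\gamma^H$. It suffices to approximate the constants $U_{0,a}$ within $\beta$.

**A polynomial maximum.** For $y,y'\in[-2,2]$, put

$$c_0=\frac{y-y'}4,\qquad c_{i+1}=\frac{3c_i-c_i^3}2,\qquad \operatorname{mx}(y,y')=\frac{y+y'}2+c_m\frac{y-y'}2.$$

The iteration preserves signs and the interval $[-1,1]$, so $\operatorname{mx}$ lies between its arguments. If $0<c_i<1$, then

$$\frac{c_{i+1}}{1-c_{i+1}}=\frac{c_i}{1-c_i}\cdot\frac{3-c_i^2}{2-c_i-c_i^2}\ge\frac32\cdot\frac{c_i}{1-c_i}.$$

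By symmetry, and trivially when $|c_0|\in\{0,1\}$, it follows that

$$\max(y,y')-\operatorname{mx}(y,y')=2|c_0|(1-|c_m|)\le2(2/3)^m.$$

Replace each maximum in (1) by successive applications of $\operatorname{mx}$. The largest error $\Delta_j$ at depth $j$ satisfies $\Delta_j\le|\mathcal E|\Delta_{j+1}+2|\mathcal A|(2/3)^m$. Choose $m=O(H+b)$ with $2|\mathcal A|H|\mathcal E|^H(2/3)^m\le\beta$. By induction all errors are at most $\beta$, and all arguments stay in $[-2,2]$. Let $C_a$ be the resulting approximation of $U_{0,a}$.

**The rungs.** Including the iterates $c_i$, this computation has $O(Hm)$ tables, each bounded by $2$. We make the extension of each table a rung. Apart from the zero table, there are three kinds.

1. The table is $D_{j,a}$. Lemma 5 supplies the backup.
2. The table is $x\mapsto F(xae)$ for an earlier $F$. Its extension is $\widetilde F$ with two blocks set to indicator vectors.
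3. The table is $\psi(F^1,\dots,F^c)$ for earlier tables on $X_j$, where $c=O(1)$ and $\psi$ is one of finitely many fixed polynomials of degree at most three.

For the third kind, add the rungs

$$R_0=\psi(\widetilde F^1,\dots,\widetilde F^c),\qquad R_i(z)=\sum_\sigma z_i(\sigma)R_{i-1}(z^{i\to\sigma})\quad(1\le i\le2j),$$

where $z^{i\to\sigma}$ replaces block $i$ by the indicator of the symbol $\sigma$. Unrolling the recursion shows that $R_{2j}$ is the required extension.

There are $O(H^2m)$ rungs in $O(H)$ variables. Each has degree at most three in each block and magnitude $2^{O(H)}$ on the cube. Each backup reads $O(1)$ numbers and amplifies errors of size at most one by a factor $2^{O(H)}$. □

### A.2 The audit (Lemma 9)

Let the ladder have size $s$, with $N$ rungs and $n$ variables. Set

$$\eta=\frac1{10(s+1)},\qquad\sigma=\frac{\eta}{s(s+1)}.$$

Let $\Lambda$ be the least power of two that is at least $5(s+1)2^s\sigma^{-s}$, and put $\theta_k=\beta\Lambda^{k-N-1}$. Let $J$ be the least power of two that is at least $2s^32^s/\theta_1$. Then $1/J\le\sigma$. Define the grid $\mathcal G=\{0,1/J,\dots,(J-1)/J\}^n$. All these numbers have polynomially many digits.

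Markov's inequality for polynomials bounds each partial derivative of a rung by $2s^22^s$ on the cube. Hence rounding a point of $[0,1)^n$ down to the grid changes a rung by at most $\theta_1$.

**Predicted values.** For $z\in\mathcal G$, bisect $[l,r]=[-2^s,2^s]$ using the guesses for rung $k$ with tolerance $\theta_k$. A guess of $1$ at the midpoint moves $l$ there, and a guess of $0$ moves $r$. Stop when $r-l\le\theta_k$, and put $\widehat P_k(z)=l$.

Call rung $k$ *good* if $|\widehat P_k-P_k|\le4\theta_k$ outside a fraction $\eta$ of the grid. The record is fixed during an audit, so goodness does not depend on the audit's coins.

**A good rung can be evaluated anywhere.** Given $z\in[0,1]^n$, draw $y$ uniformly from $\mathcal G$. For $i=0,\dots,s$, let $\lambda_i=i\sigma$, and let $y_i$ be $(1-\lambda_i)y+\lambda_iz$ rounded down to the grid.

In a coordinate where $z$ has value $z'$, the map $j\mapsto\lfloor(1-\lambda_i)j+\lambda_iJz'\rfloor$ sends $\{0,\dots,J-1\}$ into itself. Its increments are zero or one, and it takes more than $(1-\lambda_i)(J-1)$ values. Its output is therefore within total variation distance $\lambda_i+1/J\le(s+1)\sigma$ of uniform. Summing over coordinates, $y_i$ is within $\eta$ of uniform on $\mathcal G$.

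The function $g(\lambda)=P_k((1-\lambda)y+\lambda z)$ is a polynomial of degree at most $s$. With probability at least $1-2\eta(s+1)=4/5$,

$$|\widehat P_k(y_i)-g(\lambda_i)|\le5\theta_k\quad\text{for all }i.$$

Extrapolate to $\lambda=1$. Each Lagrange coefficient has magnitude at most $\sigma^{-s}$, so the error is at most

$$5(s+1)\sigma^{-s}\theta_k\le2^{-s}\Lambda\theta_k.\tag{2}$$

The median of $O(\log(1/\delta'))$ repetitions meets this bound except with probability $\delta'$. This procedure calls only the predictor and involves no recursion.

**Checking a rung.** Suppose all rungs before $k$ are good. By (2), we can evaluate them within $2^{-s}\theta_k$. For any $z\in\mathcal G$, a backup then gives a number $B$ with $|B-P_k(z)|\le\theta_k$. Let $[l,r]$ be the final bisection interval at $z$.

- If $l>B+3\theta_k$, then $P_k(z)<l-2\theta_k$. Thus $l\ne-2^s$, and the guess at $l$ was $1$. That question with label $0$ is a correction.
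- If $l<B-3\theta_k$, then $P_k(z)>r+\theta_k$. Thus $r\ne2^s$, and the guess at $r$ was $0$. That question with label $1$ is a correction.

If rung $k$ is not good, more than a fraction $\eta$ of the grid falls into one of these cases.

The audit processes the rungs in order, checking $\lceil\eta^{-1}\ln(2s/\delta)\rceil$ independent uniform points on each. It returns the first pair found. If it finds none, it evaluates the rungs $C_a$ by extrapolation, with error at most $\Lambda\theta_N=\beta$.

There are polynomially many median computations. Choose $\delta'$ so that their failure probabilities sum to at most $\delta/2$. Up to and including the first rung that is not good, all backups use good rungs. That rung escapes detection by sampling with probability at most $\delta/2$. Outside these events, any returned pair is a correction, and estimates are returned only if all rungs are good. □

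### A.3 Self-prediction reaches EXP (Theorem 16)

Let $L\in\mathrm{EXP}$. We construct an exponential-time computable target and a polynomial-time *round*. For any record, except with probability $\delta$, the round returns either $L(x)$ or a correction. Repeat rounds with $\delta=2^{-i}/3$ in round $i$, appending the corrections. Lemma 2 then proves the inclusion, since $\zeta$ learns the target with $K+O(1)$ bits.

**Two standard tools.** Let $p>2d+2$ be prime, and let $\eta=1/(10(d+1))$. Call two functions on a power of $\mathbb F_p$ *close* if they differ on at most a fraction $\eta$ of points.

- *Self-correction* [27]. If $g$ is close to a polynomial $P$ of total degree at most $d$, then $P(z)$ can be recovered at any $z$. Interpolate $g(z+iy)$, $1\le i\le d+1$, for random $y$. This succeeds with probability at least $9/10$, and majority voting amplifies it.
- *Low-degree testing* [28]. Let $d'\le d$. Polynomials of total degree at most $d'$ satisfy $\sum_{i=0}^{d'+1}(-1)^i\binom{d'+1}{i}g(z+iy)=0$. A function violating this on a fraction $\rho\le1/(4(d'+2)^2)$ of pairs $(z,y)$ differs from such a polynomial on at most a fraction $2\rho$ of points.

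**Stages.** The standard tableau construction gives a circuit for $L(x)$ with gates $0,\dots,2^n-1$, where $n=\mathrm{poly}(|x|)$. Gate $0$ has value zero. Every other gate $u$ is the NAND of gates $\ell(u),r(u)<u$, which are computable from $(x,u)$ in polynomial time. The last gate has value $L(x)$.

Identify gates with $n$-bit strings, and put $\operatorname{eq}(z,u)=\prod_i(z_iu_i+(1-z_i)(1-u_i))$. Let $W_k$ be the multilinear polynomial that equals the value of gate $u$ at $u\le k$ and is zero at $u>k$. Then $W_0=0$ and

$$W_{k+1}(z)=W_k(z)+\operatorname{eq}(z,k+1)\big[1-W_k(\ell(k+1))\,W_k(r(k+1))\big].\tag{3}$$

Take a polynomial-size NAND circuit for the predicate "$1\le u\le k$, $v=\ell(u)$ and $v'=r(u)$", with size independent of $k$. Give each of its gates a variable $y_j$, and let $\alpha_j,\alpha'_j$ be the variables or constants feeding that gate. Define

$$\Phi_k(u,v,v',y)=y_{\rm out}\prod_j\operatorname{eq}(y_j,1-\alpha_j\alpha'_j).$$

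For Boolean $u,v,v'$, the sum of $\Phi_k$ over Boolean $y$ is the truth value of the predicate.

Write $\mathbf s=(u,v,v',y)$, with $m$ coordinates. For any polynomial $W$ in $n$ variables of total degree at most $n$, define

$$P^W_{k,0}(z,\mathbf s)=\operatorname{eq}(z,u)\,\Phi_k(\mathbf s)\,[1-W(v)W(v')],$$

$$P^W_{k,i}=P^W_{k,i-1}|_{\mathbf s_i=0}+P^W_{k,i-1}|_{\mathbf s_i=1}\qquad(1\le i\le m).$$

Choose $d=\mathrm{poly}(|x|)$, with $d\ge n$, bounding all these degrees. Work over $\mathbb F_p$ for the least prime $p>2d+2$. We have

$$P^W_{k,m}(z)=\sum_{1\le u\le k}\operatorname{eq}(z,u)\big[1-W(\ell(u))W(r(u))\big],$$

and therefore

$$W=P^W_{k,m}\iff W=W_k.\tag{4}$$

Indeed, the left side makes $W$ multilinear and zero at gate $0$ and beyond $k$. Induction on $u$ determines the remaining values. The converse is immediate.

The target answers questions asking for a bit of $W_k$ or $P^{W_k}_{k,i}$ at a given point, for given $x,k,i$. It is computable in exponential time. With the record fixed, the guessed bits, reduced modulo $p$, define functions $\widehat W_k$ and $\widehat P_{k,i}$. A wrong guessed value, together with the true value, yields a correction.

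**Auditing a stage.** Suppose we can evaluate some $W$ of degree at most $n$. For $i=0,\dots,m$, compare $\widehat P_{k,i}$ at polynomially many random points with the defining formula for $P^W_{k,i}$. Use $W$ when $i=0$, and self-correction of $\widehat P_{k,i-1}$ otherwise.

Consider the first $i$ for which $\widehat P_{k,i}$ is not close to $P^W_{k,i}$. All comparisons up to that index use correct values with high probability, and sampling detects a discrepancy there. So, with high probability, one of two things happens:

- We find a discrepancy and know the correct value of $P^W_{k,i}$ at that point.
- We find none, and every $\widehat P_{k,i}$ is close to $P^W_{k,i}$. We can then evaluate all these polynomials anywhere.

**Testing a stage.** $\mathrm{Test}(k)$ rejects if any of the following checks fails.

1. Apply the degree-$n$ test to $\widehat W_k$ polynomially many times. If it passes, we may assume that $\widehat W_k$ is close to a polynomial $W$ of degree at most $n$, which we evaluate by self-correction.
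2. Audit stage $k$ using this $W$.
3. Compare $W$ and $P^W_{k,m}$ at random points. Distinct polynomials of degree at most $d$ differ on at least half of all points.

By (4), except with small probability, acceptance implies that $\widehat W_k$ is close to the true $W_k$. On the true polynomials every check passes with certainty. Hence a rejecting run must have read a wrong guessed value.

**The round.** Run $\mathrm{Test}(2^n-1)$. If it accepts, recover the last gate by self-correction and return it.

Otherwise bisect the stages. Maintain a lower endpoint that is zero or has been accepted, and an upper endpoint that has been rejected. After at most $n$ further tests the endpoints are $k$ and $k+1$.

We can now evaluate $W_k$ anywhere, and hence $W_{k+1}$ by (3). Audit stage $k+1$ using this true polynomial. A discrepancy gives a correction. If there is none, we can evaluate every true polynomial of stage $k+1$ anywhere. Recompute the values read by the rejecting run of $\mathrm{Test}(k+1)$. One of them was wrong, and it gives a correction.

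The round uses polynomially many randomized subroutines. Amplifying each makes the total failure probability at most $\delta$, in time polynomial in $|x|$, $\log(1/\delta)$ and the length of the record. □

### A.4 Self-prediction does not exceed EXP (Theorem 16)

Let an algorithm witness $L\in\mathrm{SELF}(M)$. Fix $x$, take $K=|x|$, and stop the algorithm at its time bound $T=\mathrm{poly}(|x|)$. Handling finitely many inputs by a table, we may assume $2^K\ge160T^3$.

Call $(S,q)$ a *node* if its encoding has length at most $T$. There are fewer than $2^{T+1}$ nodes. We encode by concatenation, so each earlier stage of a node's record is also a node. Write $Sqb$ for $S$ followed by $(q,b)$. Set

$$\kappa=\frac1{2T},\qquad\Gamma=T\kappa^{-T},\qquad\rho=2^{-T-1},\qquad\alpha=\frac{\rho}{2\Gamma^2},\qquad R=\frac{4\Gamma^2}{\rho^2}.$$

**Simulated predictors.** We define $\zeta_1,\dots,\zeta_R$. They assign probability $1/2$ outside the nodes, and $\zeta_1$ does so everywhere. All their probabilities will lie in $[\kappa,1-\kappa]$.

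Let $c_r(S)$ be the expected number of calls whose record begins with $S$ when the algorithm uses $\zeta_r$. Put $g_r(S)=c_r(S)/\zeta_r(S)$. Then

$$0\le g_r(S)\le\Gamma,\qquad\sum_{q,b}c_r(Sqb)\le c_r(S).\tag{5}$$

At each node, let $d_r$ be $g_r(Sq1)-g_r(Sq0)$ rounded toward zero to a multiple of $\rho/2$. Update $p_r=\zeta_r(1|S,q)$ by clipping $p_r+\alpha d_r$ to $[\kappa,1-\kappa]$.

Every $p_r$ is a multiple of $1/(2TR)$, and each round can be computed by enumerating the algorithm's coins. The whole construction takes exponential time and never consults $M$.

**The online gradient bound [29].** For $p\in[\kappa,1-\kappa]$,

$$(p_{r+1}-p)^2\le(p_r-p)^2-2\alpha d_r(p-p_r)+\alpha^2\Gamma^2.$$

Let a bar denote the average over $r$. Telescoping gives $\overline{d_r(p-p_r)}\le1/(2\alpha R)+\alpha\Gamma^2/2=\rho/2$. Undoing the rounding costs at most another $\rho/2$. Taking $p$ to be either endpoint, and using $g_r\ge0$, we obtain for both labels $b$

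$$(1-\kappa)\,\overline{g_r(Sqb)}\ \le\ \overline{\sum_{b'}\zeta_r(b'|S,q)\,g_r(Sqb')}+\rho\ =\ \overline{\sum_{b'}c_r(Sqb')/\zeta_r(S)}+\rho.\tag{6}$$

Let $Z_j=\sum_SM(S)\,\overline{g_r(S)}$, summed over records with $j$ entries. Multiply (6) by $M(Sqb)$, sum over labels and nodes, and apply (5). This gives $(1-\kappa)Z_{j+1}\le Z_j+1$. Since $Z_0\le T$ and $(1-\kappa)^T\ge1/2$, we have $Z_j\le4T$ for $j\le T$. Also $Z_j=0$ for $j>T$. Hence $\sum_jZ_j\le8T^2$.

**Completion to valid predictors.** Call $S$ *$r$-bad* if $M(S)>80T^2\zeta_r(S)$. Under $\zeta_r$, the probability of a call whose record has an $r$-bad prefix, possibly the whole record, is at most

$$\sum_{S\ r\text{-bad}}c_r(S)\le\frac1{80T^2}\sum_SM(S)g_r(S).$$

The average of this probability over $r$ is at most $1/10$.

Let $\zeta'_r$ follow $\zeta_r$ on records with no $r$-bad prefix, and follow $M$ on all others. Along any record, the ratio $M(S)/\zeta'_r(S)$ is at most $80T^2$ before the first bad prefix. At that step it grows by a factor of at most $1/\kappa$. Afterwards both predictors use the same conditionals. Thus, for every $S$,

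$$\zeta'_r(S)\ge\frac{M(S)}{160T^3}\ge2^{-K}M(S).$$

The algorithm therefore outputs $L(x)$ with probability at least $2/3$ under every $\zeta'_r$. With the same coins, its runs under $\zeta_r$ and $\zeta'_r$ agree unless a call has a bad prefix. So under a uniformly chosen $\zeta_r$ it outputs $L(x)$ with probability at least $2/3-1/10>1/2$. Computing this majority decides $L$ in exponential time. □
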